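# Network Equilibria in Combined Models with Residual Queues: a Monotone Dual Problem and Matching PPAD-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined model of trip distribution, modal split and stable dynamics assignment has no solution when demand exceeds capacity. We study its quasi-dynamic extension, in which an overloaded link keeps the excess in a point queue and passes the same fraction of every route flow. Routes are listed explicitly, and choice is nested logit with largest parameter $\beta$. Let $\Theta$ be the length of the peak period, $D$ a bound on the queueing delay of every route, $\Lambda=1+2D/\Theta$, and $H$ the largest number of bottlenecks on a route. We prove that if

$$\beta D\le\max\Big\{\Lambda^{-1/2}+\Lambda^{-1},\ \frac1{H(\Lambda-1)}\Big\},$$

then on every network at most one equilibrium obeys the delay bound. If it exists, a dual extragradient method converges to it linearly, and an $\varepsilon$-equilibrium can be found in polynomial time.

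For unrestricted $H$ the first expression is exact: above it, uniqueness can fail and finding an approximate equilibrium is PPAD-hard. For every $H\ge3$ and $\Lambda\le2$, the whole condition is tight up to an absolute constant. With deterministic route choice the problem is PPAD-hard for every $\Lambda>1$, even on acyclic networks with $H=3$.

**Keywords:** combined model, capacity constraints, residual queues, quasi-dynamic traffic assignment, monotone operator, PPAD

## 1 Introduction

Combined models replace the sequential stages of travel forecasting by a single convex program (Evans, 1976; Abrahamsson and Lundqvist, 1999). Kubentayeva et al. (2023) added strict link capacities by using the stable dynamics (SD) model of Nesterov and de Palma (2003) for assignment, and solved the dual problem by a universal gradient method. Their experiments also show the main limitation of this approach. The SD model is usually infeasible at the peak hour, and they had to halve the Moscow demand to apply it. Yet the peak hour is when capacities matter most.

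An established remedy is to leave the excess traffic in *residual queues*. An overloaded link then passes only its capacity, and the links after it receive less traffic. Such quasi-dynamic models were developed by Bifulco and Crisalli (1998), Lam and Zhang (2000), Smith (2013) and Bliemer et al. (2014); see Fu et al. (2025) for a recent variant. A link now affects the links downstream of it, so route costs interact asymmetrically and the usual convex program is lost. General methods for asymmetric assignment require monotone costs (Dafermos, 1980). For the model with flow reduction and multiplicative route delays considered here, we know of neither a polynomial-time guarantee on general networks nor a hardness result.

Two related lines of work give opposite indications. For a single origin–destination pair, overloaded point-queue networks have unique equilibrium queue growth rates (Cominetti et al., 2015; Olver et al., 2021). Static assignment with class-dependent link costs is PPAD-complete (Klimm and Warode, 2020). In our model all travellers experience the same queues, and asymmetry comes only from the traffic held upstream.

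The **main contributions** are as follows.

- We show that the link residuals form a monotone operator on the set where route delays are at most $D$, provided the condition in the abstract holds. The network may have cycles and any number of origins and destinations. With listed routes, this gives uniqueness within that set, a linearly convergent dual method, and a polynomial-time algorithm (Theorem 3.4).
- We prove matching lower bounds (Theorem 4.5). They are exact when the number of bottlenecks per route is unrestricted. They are tight up to an absolute constant for each $H\ge3$ when $\Lambda\le2$.
- For deterministic route choice, as in the SD model, we prove PPAD-hardness at arbitrarily small overload. Thus, unless PPAD problems can be solved in polynomial time, no efficiently solvable convex program computes these equilibria.

For example, take a two-hour peak and route delays of at most 15 minutes. Then $\Lambda=1.25$, and the threshold for unrestricted $H$ is $\beta\approx0.113$ per minute.

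The monotonicity proof adds two quadratic inequalities with a multiplier, as in the S-procedure of control theory. One of them expresses dissipation in first-in-first-out (FIFO) queues, a phenomenon that Bramson (1996) captured by an entropy function. The lower bound starts from the Pure-Circuit problem of Deligkas et al. (2024). Its basic block is modelled on a counterflow heat exchanger.

Section 2 states the model and relates it to the SD model. Section 3 presents the dual method and its analysis. Section 4 proves the lower bounds.

## 2 Problem statement

### 2.1 Route Assignment Models

We are given a directed multi-modal network and a list $P$ of routes, each a simple path. Route $p$ has departure rate $x_p\ge0$ and free-flow cost $\bar T_p$, which includes any mode-specific constant. The total departure rate is $N$.

A *bottleneck* is a link that lies on some route and has capacity $0<\bar f_e<N$. Other links can never be overloaded. Let $B$ be the set of bottlenecks and $\underline f=\min_{e\in B}\bar f_e$. Every route contains at most $H$ bottlenecks.

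**Stable dynamics model.** This model requires $\sum_{p\ni e}x_p\le\bar f_e$ for all $e\in B$. Queueing delays are the multipliers of these constraints.

**Model with residual queues.** Bottleneck $e$ passes a fraction $\exp(-u_e)$ of every flow that reaches it, where $u\in\mathbb R_+^B$. Its inflow and outflow are

$$f_e(x,u)=\sum_{p\ni e}x_p\exp\Big(-\sum_{e'\text{ before }e\text{ on }p}u_{e'}\Big),\qquad F_e(x,u)=\exp(-u_e)\,f_e(x,u).$$

A link passes as much as it can. With $\ln_+=\max\{0,\ln\}$, this means

$$u_e=\ln_+\frac{f_e}{\bar f_e},\qquad\text{equivalently}\qquad u_e\ge0,\quad F_e\le\bar f_e,\quad u_e(\bar f_e-F_e)=0.\tag{1}$$

The *factor* and the cost of route $p$ are

$$A_p(u)=\exp\sum_{e\in p\cap B}u_e,\qquad T_p(u)=\bar T_p+\frac\Theta2\big(A_p(u)-1\big).\tag{2}$$

This is the route cost of Bliemer et al. (2014). We use it with one capacity per link and no further junction constraints.

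To see where (2) comes from, let departures run at constant rates from time $0$ and neglect propagation times. A FIFO point queue then releases at time $\exp(u_e)s$ a vehicle that arrives at time $s$. A traveller leaving at time $s$ is delayed by $(A_p-1)s$, and (2) averages this over $s\in[0,\Theta]$.

### 2.2 Trip Distribution with Modal Split

Each route is labelled by an origin $i$, a destination $j$, a trip purpose $r$, an agent type $a$ and a mode $m$. Let $d_{ij}^{ram}$ be the total flow on routes with these labels, and let $d_{ij}^{ra}=\sum_m d_{ij}^{ram}$. The feasible set is

$$X=\Big\{x\ge0:\ \sum_j d_{ij}^{ra}=l_i^{ra},\quad \sum_{i,a}d_{ij}^{ra}=w_j^r\Big\}.$$

We assume that $X$ is nonempty and delete routes whose flow vanishes throughout $X$. Then $X$ contains a strictly positive point.

Destination, mode and route are chosen with logit parameters $0<\gamma_r\le\alpha_a\le\beta$. The corresponding nested entropy is

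$$\mathcal H(x)=\sum\Big(\frac1{\gamma_r}-\frac1{\alpha_a}\Big)d_{ij}^{ra}\ln d_{ij}^{ra}+\sum\Big(\frac1{\alpha_a}-\frac1\beta\Big)d_{ij}^{ram}\ln d_{ij}^{ram}+\frac1\beta\sum_p x_p\ln x_p.$$

Travellers respond to the costs by choosing

$$x\in\operatorname*{arg\,min}_{x'\in X}\ \langle T(u),x'\rangle+\mathcal H(x').\tag{3}$$

For $\beta<\infty$ the response is unique, and we denote it by $x(u)$. The case $\beta=\infty$ is deterministic route choice.

### 2.3 Combined problem

An *equilibrium* is a pair $(x,u)$ satisfying (1) and (3).

For $\beta<\infty$, an *$\varepsilon$-equilibrium* is a vector $u\ge0$ such that, with $x=x(u)$,

$$\big|u_e-\ln_+(f_e/\bar f_e)\big|\le\varepsilon\qquad(e\in B).\tag{4}$$

For $\beta=\infty$ we need this notion only with fixed origin–destination demands and one mode. It then means a pair $x\in X$, $u\ge0$ that satisfies (4) and uses only routes within $\varepsilon\Theta$ of the cheapest route of their origin–destination pair.

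Fix a delay bound $D>0$ and put

$$\Lambda=1+\frac{2D}\Theta,\qquad b=\frac{\beta\Theta}2,\qquad \mathcal U=\Big\{u\ge0:\ \sum_{e\in p\cap B}u_e\le\ln\Lambda\ \text{ for all }p\in P\Big\}.$$

The polytope $\mathcal U$ consists of the states in which no route has delay above $D$. Note that $\beta D=b(\Lambda-1)$.

**Proposition 2.1.** *An equilibrium always exists. If $(x,u)$ is an equilibrium with $u\in\mathcal U$, then $x$ is feasible for*

$$\min\Big\{\langle\bar T,x'\rangle+\mathcal H(x'):\ x'\in X,\ \sum_{p\ni e}x'_p\le\Lambda\bar f_e\ \ (e\in B)\Big\},\tag{5}$$

*and its objective value exceeds the optimum by at most $\frac32(\Lambda-1)ND$.*

*Proof.* Existence follows from Kakutani's theorem, applied to the right-hand sides of (1) and (3) on $X\times[0,\ln(N/\underline f)]^B$.

Write $x_e=\sum_{p\ni e}x_p$. Feasibility follows from $x_e/\Lambda\le F_e\le\bar f_e$. Also $T_p=\bar T_p+\frac\Theta2\ln A_p+\delta_p$ with $0\le\delta_p\le\frac12(\Lambda-1)D$.

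Let $x'$ be feasible for (5). If $u_e>0$, then $x_e\ge F_e=\bar f_e$, so $x'_e\le\Lambda x_e$. By (3), the objective at $x$ exceeds that at $x'$ by at most

$$\frac\Theta2\sum_e u_e(x'_e-x_e)+\frac12(\Lambda-1)ND\le(\Lambda-1)\frac\Theta2\sum_p x_p\ln A_p+\frac12(\Lambda-1)ND.$$

Finally, $\frac\Theta2\ln A_p\le D$. ∎

For $\beta=\infty$, problem (5) is the combined SD model on the listed routes, with capacities enlarged by $\Lambda$. The SD model is therefore the limit of ours as $\Theta\to\infty$ with bounded delays.

## 3 Dual approach for solving the combined model

Throughout this section $\beta<\infty$. Define

$$\kappa(\Lambda,H)=\max\Big\{\Lambda^{-1/2}+\Lambda^{-1},\ \frac1{H(\Lambda-1)}\Big\}.$$

The condition $\beta D\le\kappa(\Lambda,H)$ says that at least one of the following holds:

$$\text{(C1)}\quad b\Lambda(\sqrt\Lambda-1)\le1,\qquad\qquad\text{(C2)}\quad Hb(\Lambda-1)^2\le1.$$

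### 3.1 Dual method

In the SD model, the negative dual objective has spare capacity as its subgradient. Its counterpart here is the operator

$$G(u)=\bar f-F(x(u),u).$$

By (1), $u$ gives an equilibrium exactly when $u\ge0$, $G(u)\ge0$ and $\langle G(u),u\rangle=0$.

Evaluating $G$ takes one solution of the distribution problem (3) and one pass along each route. No inner network loading is needed, even on a cyclic network. Since $G$ is generally not a gradient, we use the method of Korpelevich (1976).

> **Algorithm 1. Dual extragradient method**
>
> Set $u^0=0$ and $L=NH(1+b\Lambda)$. For $k=0,1,\dots$:
>
> 1. $y^k=\operatorname{Proj}_{\mathcal U}\big(u^k-G(u^k)/(2L)\big)$.
> 2. $u^{k+1}=\operatorname{Proj}_{\mathcal U}\big(u^k-G(y^k)/(2L)\big)$.

### 3.2 Convergence Analysis

Fix $u\in\mathcal U$ and a direction $v\in\mathbb R^B$. A dot denotes the derivative in this direction. For a route $p$ with bottlenecks $e_1,\dots,e_n$ in this order, put

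$$w_{p,h}=\exp\Big(-\sum_{i\le h}u_{e_i}\Big),\qquad S_{p,h}=\sum_{i\le h}v_{e_i},\qquad S_p=S_{p,n},\qquad \xi_p=\dot x_p/x_p.$$

Then $1=w_{p,0}\ge\dots\ge w_{p,n}=1/A_p$. The contribution of $p$ to $\dot F_{e_h}$ is

$$x_pw_{p,h}(\xi_p-S_{p,h}).\tag{6}$$

**Lemma 3.1.** *The response $x(u)$ is positive and continuously differentiable, and*

$$\sum_p x_p\big(\xi_p^2+bA_p\xi_pS_p\big)\le0.\tag{7}$$

*The maps $G$ and $u\mapsto f(x(u),u)$ are $L$-Lipschitz on $\mathcal U$ in the Euclidean norm. If $v$ is a difference of two points of $\mathcal U$, then $\|\dot F\|_\infty\le L_0:=N(1+b\Lambda)\ln\Lambda$.*

*Proof.* The function $x\ln x$ has slope $-\infty$ at zero, and $X$ contains a positive point. So the minimizer in (3) is positive and is determined by stationarity on the affine hull of $X$. Since $\nabla^2\mathcal H\succeq\beta^{-1}\operatorname{diag}(1/x_p)$, the implicit function theorem applies.

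Differentiate the stationarity condition and take the inner product with $\dot x$. This gives $\langle\nabla^2\mathcal H\,\dot x,\dot x\rangle+\langle\dot T,\dot x\rangle=0$. As $\dot T_p=\frac\Theta2A_pS_p$, we obtain (7).

Let $\sigma=\max_{p,h}|S_{p,h}|$. By Cauchy–Schwarz and (7),

$$\Big(\sum_p x_p|\xi_p|\Big)^2\le N\sum_p x_p\xi_p^2\le Nb\Lambda\sigma\sum_p x_p|\xi_p|.$$

By (6), each route contributes at most $x_p(|\xi_p|+\sigma)$ in absolute value to each of at most $H$ coordinates. Hence

$$\|\dot F\|_\infty\le N(1+b\Lambda)\sigma,\qquad\|\dot F\|_2\le\sqrt H\,N(1+b\Lambda)\sigma.$$

The same bounds hold for $\dot f$. We always have $\sigma\le\sqrt H\|v\|_2$, and $\sigma\le\ln\Lambda$ when $v$ is a difference of two points of $\mathcal U$. ∎

The next lemma is the main step.

**Lemma 3.2.** *If $\beta D\le\kappa(\Lambda,H)$, then for all $u\in\mathcal U$ and all $v$,*

$$\langle\dot G,v\rangle\ge\frac14\sum_{e\in B}F_ev_e^2.$$

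*Proof.* By (6), $\langle\dot G,v\rangle=\sum_p x_pE_p$, where

$$E_p=\sum_h w_{p,h}(S_{p,h}-\xi_p)v_{e_h}.$$

We will find one multiplier $\omega>0$ such that every route satisfies

$$\xi_p^2+bA_p\xi_pS_p+\omega E_p\ge\frac\omega4\sum_h w_{p,h}v_{e_h}^2.\tag{8}$$

Multiplying (8) by $x_p$, summing, and using (7) then proves the lemma. From now on we drop the index $p$ and write $v_h=v_{e_h}$.

For any sequence with $Z_h-Z_{h-1}=v_h$, we have $2Z_hv_h=Z_h^2-Z_{h-1}^2+v_h^2$. Since $w_h\le w_{h-1}$, the sum telescopes to give

$$2\sum_h w_hZ_hv_h\ge\frac{Z_n^2}A-Z_0^2+\sum_h w_hv_h^2.\tag{9}$$

*Case (C1).* Apply (9) with $Z_h=S_h-\xi$, and write $Z=S-\xi$. To prove (8), it suffices that the form

$$\Big(1+bA-\frac\omega2\Big)\xi^2+bA\,\xi Z+\frac\omega{2A}Z^2$$

be nonnegative. This holds if $2\omega(1+bA)-\omega^2\ge b^2A^3$.

Put $s=\sqrt\Lambda$ and $\omega=bs^3$. Condition (C1) reads $1/b\ge s^3-s^2$. After division by $b^2$, it is therefore enough to show

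$$q(A):=s^6-2s^5+2s^3A-A^3\ge0\qquad(1\le A\le s^2).$$

The function $q$ is concave on this interval, and

$$q(s^2)=0,\qquad q(1)=(s^2-1)\big(s^2(s-1)^2+1\big)\ge0.$$

*Case (C2).* Apply (9) with $Z_h=S_h$ and take $\omega=b\Lambda$. The left side of (8) is at least

$$\xi^2+b\xi\sum_h(A-\Lambda w_h)v_h+\frac\omega2\sum_h w_hv_h^2.$$

Both $A$ and $\Lambda w_h$ lie in $[1,\Lambda]$. Therefore

$$b\,|\xi(A-\Lambda w_h)v_h|\le b(\Lambda-1)^2\xi^2+\frac b4v_h^2\le b(\Lambda-1)^2\xi^2+\frac\omega4w_hv_h^2.$$

There are at most $H$ such terms, so (C2) gives (8). ∎

Some outflows $F_e$ may be extremely small. The next lemma shows that this does no harm.

**Lemma 3.3.** *Suppose that $\beta D\le\kappa(\Lambda,H)$ and that $u^*\in\mathcal U$ is an equilibrium. Then for all $u\in\mathcal U$,*

$$\langle G(u),u-u^*\rangle\ge\mu\|u-u^*\|_2^2,\qquad \mu=\frac{\underline f^{\,2}}{32N\Lambda(1+b\Lambda)}.$$

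*Proof.* Let $v=u-u^*$, and let $F_e(t)$ be the outflow at $u^*+tv$. The segment lies in $\mathcal U$. Lemma 3.2 and $\langle G(u^*),u^*\rangle=0$ give

$$\langle G(u),v\rangle\ge\sum_e\Big(G_e(u^*)u_e+\frac{v_e^2}4\int_0^1F_e(t)\,dt\Big).$$

All terms are nonnegative. If $F_e(0)<\bar f_e/2$, then $u_e^*=0$ and $v_e=u_e\le\ln\Lambda$. The first term is then at least $\underline f\,v_e^2/(2\ln\Lambda)\ge\mu v_e^2$.

Otherwise $F_e(t)\ge(\underline f/2-L_0t)_+$ by Lemma 3.1. The integral is then at least $\frac{\underline f}4\min\{1,\underline f/(2L_0)\}\ge4\mu$. ∎

**Theorem 3.4.** *Let $\beta<\infty$ and $\beta D\le\kappa(\Lambda,H)$. On every network with listed routes:*

1. *At most one equilibrium has $u\in\mathcal U$.*
2. *If such an equilibrium $u^*$ exists, Algorithm 1 satisfies*
$$\|u^K-u^*\|_2^2\le\Big(1-\frac\mu{2L}\Big)^K\|u^*\|_2^2,\qquad\frac{2L}\mu=64H\Lambda(1+b\Lambda)^2\Big(\frac N{\underline f}\Big)^2.$$
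3. *For rational data, in time polynomial in the input length and $\log(1/\varepsilon)$, one can find an $\varepsilon$-equilibrium or correctly report that no equilibrium lies in $\mathcal U$.*

*Proof.* If $u$ and $u^*$ are both equilibria, then $\langle G(u),u-u^*\rangle=-\langle G(u),u^*\rangle\le0$. Lemma 3.3 gives the first claim.

The standard extragradient inequality uses only Lipschitz continuity. With step $1/(2L)$ it reads

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\frac1L\langle G(y^k),y^k-u^*\rangle-\frac34\|y^k-u^k\|^2.$$

Apply Lemma 3.3, the bound $\mu/L\le3/4$, and $\|y^k-u^*\|^2+\|y^k-u^k\|^2\ge\frac12\|u^k-u^*\|^2$. This proves the second claim.

For the third, run the ellipsoid method. At a centre outside $\mathcal U$, cut with a violated constraint. At a centre $u\in\mathcal U$, compute the residual in (4) accurately enough to accept if it is at most $\varepsilon/2$ and to reject if it exceeds $\varepsilon$. After a rejection, keep the half-space $\langle G(u),\cdot-u\rangle\le0$.

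Suppose an equilibrium $u^*\in\mathcal U$ exists. By Lemma 3.1, every rejected centre is farther than $\delta=\varepsilon/(2+2L/\underline f)$ from $u^*$. The diameter of $\mathcal U$ is at most $\Delta=\sqrt{|B|}\ln\Lambda$, and $\|G\|_2\le M=N\sqrt{|B|}$. Put $\theta=\min\{1,\mu\delta^2/(4M\Delta)\}$ and consider the cube

$$\mathcal Q=(1-\theta)u^*+\theta\,[0,\ln\Lambda/(2H)]^B\subset\mathcal U.$$

For a rejected centre $u$ and any $u'\in\mathcal Q$, Lemma 3.3 gives $\langle G(u),u-u'\rangle\ge\frac34\mu\delta^2$. So every cut retains $\mathcal Q$, even if $G$ is evaluated with error $\mu\delta^2/(2\Delta)$.

By the volume bound, some centre is accepted within $O(|B|^2\log(2|B|H/\theta))$ steps. If none is, no equilibrium lies in $\mathcal U$. Problem (3) is strongly convex on $X$, so it can be solved to the required accuracy in polynomial time. Finite precision is handled as in Grötschel et al. (1988). ∎

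## 4 Lower bounds

We now build networks that simulate circuits. All origin–destination demands in this section are fixed. We specify a network by listing the bottlenecks of each route. Consecutive bottlenecks are joined by an uncapacitated link, and each origin–destination pair has its own end nodes.

A route is *captive* if it is the only route of its pair. A *stream* is a captive route leading from one block of the network to another. Its departure rate is fixed, so the second block cannot influence the first through it. A stream with *nominal rate* $C$ carries the *signal* $z$ if its flow between the blocks is $C\mathrm e^{\zeta z}$.

The small parameter $\zeta>0$ is chosen after the other parameters of the construction. Constants in $O(\cdot)$ may depend on those parameters, but not on $\zeta$, the signals or the equilibrium.

### 4.1 Building Blocks

A *road* consists of $h$ bottlenecks of equal capacity. One flow traverses them forwards and another backwards. Both flows have the same total factor on the road.

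**Lemma 4.1.** *Let the links of a road have capacity $2c$, and let its two inflows $p,q$ be $c\,\mathrm e^{O(\zeta)}$. In every solution of (1), the sum $U$ of $u_e$ over the road satisfies*

$$U=\frac h{h+1}\ln_+\frac{pq}{c^2}+O(\zeta^2).$$

*Proof.* Each link receives at most $p+q$, so every $u_e=O(\zeta)$. The two outflows of link $e$ are therefore $c\,\mathrm e^{O(\zeta)}$. Their product is $pq\,\mathrm e^{-U-u_e}$, and their sum is twice their geometric mean up to a factor $\mathrm e^{O(\zeta^2)}$.

With $\sigma=\ln(pq/c^2)$, condition (1) gives $u_e=(\sigma-U)_++O(\zeta^2)$. Thus $U-h(\sigma-U)_+=O(\zeta^2)$. The left side has slope at least one in $U$ and vanishes at $U=h\sigma_+/(h+1)$. ∎

Fix $\lambda\in(1,\Lambda)$ and put $A_0=\lambda\mathrm e^{4h\zeta}$. An *elastic route* with nominal rate $C$ and elasticity $\eta>0$ is a route whose flow, at factor $A>1$, is a nonincreasing function $\chi(A)=O(C)$ satisfying

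$$\chi(A_0\mathrm e^s)=C\,\mathrm e^{-\eta s+O(\zeta^2)}\qquad\text{for }s=O(\zeta).\tag{10}$$

We obtain elastic routes in two ways.

**Logit choice.** Give the pair demand $C/\pi$ and a transit alternative of constant cost, with mode parameter $\beta$. Choose the free-flow costs so that the car share is $\pi$ at $A=A_0$. Then (10) holds with $\eta=(1-\pi)b\lambda$. Every $0<\eta<b\lambda$ is available.

**Deterministic choice.** Give the pair demand $(1+\eta)C$ and a second route with one private bottleneck of capacity $\eta C/A_0$. Let all free-flow costs be zero. Equality of the factors of used routes gives $\chi(A)=C(1+\eta-\eta A/A_0)_+$. Every $\eta>0$ is available.

The next block transfers a signal to a much larger stream, at the price of weakening it. Let $\varrho$ be the unique root in $(1,\infty)$ of

$$\eta(\varrho-1)=1+\frac\varrho{h(\varrho-1)}.\tag{11}$$

**Lemma 4.2 (chain).** *For every $n\ge2$ there is a block with the following property. If its input stream has nominal rate $C$ and signal $|z|\le1$, then in every equilibrium its output stream has nominal rate $(\lambda^n+O(\zeta))C$ and signal $g_nz+O(\zeta)$. Here $|g_n|\ge c_0\varrho^{-n}$, where $c_0>0$ depends only on $\eta$ and $h$. No route acquires a factor above $\lambda\mathrm e^{O(\zeta)}$ in the block.*

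*Proof.* Put $C_i=(\lambda\mathrm e^{2h\zeta})^iC$. Take roads $0,\dots,n$, and give the links of road $i$ capacity $2C_i\mathrm e^{-(h+1)\zeta}$. The routes are as follows.

- The input stream traverses road $0$ forwards and ends.
- For $i=1,\dots,n$, an elastic route of nominal rate $C_i$ traverses road $i$ forwards, then a bottleneck $\ell_i$, then road $i-1$ backwards.
- The output stream has demand $C_n$ and starts by traversing road $n$ backwards.

Link $\ell_i$ has capacity $C\zeta^{-2}$ and also carries a captive route of demand $\lambda C\zeta^{-2}$. Its factor thus lies between $\lambda$ and $\lambda+O(\zeta^2)$.

*All flows are nearly nominal.* Every elastic route has factor at least $\lambda$, so its flow is at most $C_i\mathrm e^{O(\zeta)}$. Both inflows of road $i$ are then at most $C_i\mathrm e^{O(\zeta)}$, and $u_e=O(\zeta)$ on all roads. It follows that the factors of the elastic routes are $\lambda\mathrm e^{O(\zeta)}$. By (10), their flows are $C_i\mathrm e^{O(\zeta)}$. With deterministic choice, each alternative route has the same factor as its elastic route.

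*Equations for the signals.* Write the flow of elastic route $i$ as $C_i\mathrm e^{\zeta\xi_i}$ and the factor of road $i$ as $\mathrm e^{\zeta(2h+v_i)}$. Set $\xi_0=z$ and $\xi_{n+1}=v_{n+1}=0$. By (10) and Lemma 4.1, up to errors $O(\zeta)$,

$$\xi_i=-\eta(v_i+v_{i-1})\qquad(1\le i\le n),\tag{12}$$

$$v_i=\max\Big\{-2h,\ \frac h{h+1}(\xi_i+\xi_{i+1}-v_{i+1})\Big\}\qquad(0\le i\le n).\tag{13}$$

Choose $i$ maximizing $|v_i|$, and suppose first that $v_i>0$. Then $\xi_{i+1}\le O(\zeta)$ and $-v_{i+1}\le v_i$, so (13) gives $v_i\le h\xi_i+O(\zeta)$. Also $\xi_i\le1+O(\zeta)$, by (12) or because $\xi_0=z$.

If $v_i<0$, the reversed inequalities hold, since a maximum is at least its second argument. Thus $\max_i|v_i|\le h+O(\zeta)$. For small $\zeta$, every maximum in (13) is attained by its second argument.

*Solving the linear system.* Substitute $v_i=(-1)^{n-i}V_i$ and $\xi_i=(-1)^{n-i}J_i$. Up to errors $O(\zeta)$, we get $J_n=(1+1/h)V_n$ and

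$$V_{i-1}=V_i+\frac{J_i}\eta,\qquad J_{i-1}=\Big(1+\frac1\eta\Big)J_i+\frac{V_{i-1}}h.$$

This recursion is given by a positive $2\times2$ matrix. Its Perron root exceeds one and satisfies (11), so it equals $\varrho$. Hence $(-1)^nz=J_0=R_nV_n+O(\zeta)$ with $0<R_n\le\varrho^n/c_0$.

The output flow is $C_n\mathrm e^{-2h\zeta}\mathrm e^{-\zeta V_n}$. The lemma follows with $g_n=(-1)^{n+1}/R_n$. ∎

The third block makes the opposite exchange: it reduces the rate and strengthens the signal. Put

$$\Gamma_k=k\Big(1-\Big(\frac k{k+1}\Big)^k\Big)\in[k/2,k].$$

**Lemma 4.3 (collector).** *Suppose that $k$ streams have nominal rate $kC$ each and signals $z+O(\zeta)$, where $|z|\le M$. A block of $k$ bottlenecks turns them into one stream with nominal rate $(1+O(\zeta))C$ and signal $-\Gamma_kz+O(\zeta)$. All its links have $u_e=O(\zeta)$.*

*Proof.* A new stream of demand $C$ traverses $k$ links of capacity $(k+1)C\mathrm e^{-M\zeta}$. Each input stream traverses one of these links, a different one for each stream, and ends.

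Let the new stream have flow $C\mathrm e^{-\zeta W_i}$ after $i$ links, and put $Y=(k+1)M+kz\ge0$. By (1),

$$W_0=0,\qquad W_i=W_{i-1}+\frac{(Y-W_{i-1})_+}{k+1}+O(\zeta).$$

Thus $W_k=(\Gamma_k/k)Y+O(\zeta)$. The part that does not depend on $z$ is absorbed into the nominal rate. ∎

### 4.2 Reduction

For $k\ge2$ define $\theta_k=\ln\Gamma_k/(2\ln k)$. Then $\theta_k\to1/2$ as $k\to\infty$, and $\theta_2=\ln(10/9)/\ln4\approx0.076$.

A *wire* is a stream of nominal rate $1$.

**Lemma 4.4 (gate).** *Let $k\ge2$ and suppose that*

$$\eta(\rho-1)>1+\frac\rho{h(\rho-1)},\qquad\text{where }\rho=\lambda^{\theta_k}.\tag{14}$$

*For small $\zeta$ and each $\vartheta\in\{\frac14,\frac12,\frac34\}$, there is a block with two input wires and two output wires such that, in every equilibrium:*

1. *Both outputs carry the same signal $z\in[0,1]$, whatever the inputs are.*
2. *For input signals $z_1,z_2\in[0,1]$,*
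$$z_1+z_2\le\vartheta-\tfrac1{10}\ \Longrightarrow\ z=1,\qquad z_1+z_2\ge\vartheta+\tfrac1{10}\ \Longrightarrow\ z=0.$$
3. *For such inputs, all route factors are at most $\lambda\mathrm e^{O(\zeta)}$, and wires acquire only a factor $\mathrm e^{O(\zeta)}$.*

*In a network of such blocks, every route has at most $\max\{2h+1,k+1\}$ bottlenecks.*

*Proof.* Let $t$ be a large integer and $n=\lceil2t\ln k/\ln\lambda\rceil$.

*Addition.* The input wires end after a common link of capacity $3$. On this link we start $k^t$ streams of demand $k^{-t}$ each. They leave it with signal $-(z_1+z_2)/3+O(\zeta)$.

*Amplification.* Send each stream into its own chain of length $n$. Merge the outputs by a $k$-ary tree of collectors of depth $t$. The resulting stream has nominal rate $\lambda^nk^{-2t}+O(\zeta)\ge1-O(\zeta)$. The signal has been multiplied by a number of absolute value at least

$$c_0\,\Gamma_k^t\,\varrho^{-n}\ge\frac{c_0}\varrho\Big(\frac\rho\varrho\Big)^{2t\ln k/\ln\lambda}.$$

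The left side of (11) increases in $\varrho$ and the right side decreases. So (14) implies $\varrho<\rho$, and this bound tends to infinity with $t$.

Append one or two collectors with a single input, each multiplying the signal by $-1/2$, to obtain the desired sign. For large $t$, the final stream has nominal rate $C\ge1-O(\zeta)$ and signal $g(z_1+z_2)+O(\zeta)$ with $g\ge50$.

*Truncation.* This stream traverses a private link of capacity $Q=C\mathrm e^{\zeta g\vartheta}$, and then an output link of capacity $Q\mathrm e^{-\zeta}+2$. The two output wires start on the output link, each with demand $\mathrm e^\zeta$.

The output link receives at most $Q+2\mathrm e^\zeta$, so its factor lies in $[1,\mathrm e^\zeta]$. This proves the first claim.

If $z_1+z_2\ge\vartheta+\frac1{10}$, the private link is saturated. The output factor is then $\mathrm e^\zeta$, so $z=0$. If $z_1+z_2\le\vartheta-\frac1{10}$, the stream has flow at most $Q\mathrm e^{-4\zeta}$. For small $\zeta$ we have $Q(\mathrm e^{-\zeta}-\mathrm e^{-4\zeta})\ge2(\mathrm e^\zeta-1)$. The output link is then not overloaded, so $z=1$.

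The third claim follows from Lemmas 4.2 and 4.3. An elastic route has $2h+1\ge3$ bottlenecks, and a stream has at most $\max\{h+1,k+1,3\}$. ∎

An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to two kinds of constraints.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding such an assignment is PPAD-complete (Deligkas et al., 2024).

**Theorem 4.5.** *Fix rational $\Theta,D>0$ and a parameter $\beta>0$ that is rational or infinite. Suppose one of the following holds.*

- *(a) $\beta<\infty$, $\beta D>\Lambda^{-1/2}+\Lambda^{-1}$, and $H$ is sufficiently large in terms of $b$ and $\Lambda$.*
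- *(b) $\beta<\infty$, $\Lambda\le2$, $H\ge3$, and $\beta D\ge2000\,\kappa(\Lambda,H)$.*
- *(c) $\beta=\infty$ and $H=3$.*

*Then there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium is PPAD-hard. This holds on networks with at most $H$ bottlenecks per route in which every equilibrium lies in $\mathcal U$. There are also such networks with exponentially many equilibria.*

*In these networks each origin–destination pair has fixed demand and at most two simple paths, all of which are listed. In case (c) the networks are acyclic and have zero free-flow costs.*

*Proof.* *Parameters.* We first arrange (14). For $\beta<\infty$, we may take $\lambda$ arbitrarily close to $\Lambda$ and $\eta$ arbitrarily close to $b\Lambda$. It suffices to have

$$b\Lambda(\rho-1)>1+\frac\rho{h(\rho-1)},\qquad\rho=\Lambda^{\theta_k}.\tag{15}$$

As $h,k\to\infty$, this becomes $b\Lambda(\sqrt\Lambda-1)>1$, which is the inequality in (a).

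In case (b), take $k=2$ and $h=\lfloor(H-1)/2\rfloor\ge H/4$. Since $\Lambda\le2$, we have $\rho-1\ge(\Lambda-1)/21$, $\rho\le1.06$ and $\kappa\ge1$. The left side of (15) is at least $\beta D/21>95\kappa$. The right side is at most $1+90/(H(\Lambda-1))\le91\kappa$.

In case (c), take $h=1$, $k=2$, any $\lambda\in(1,\Lambda)$, and $\eta$ large.

Now fix $\zeta$ so small that Lemma 4.4 applies and all its route factors are at most some $\Lambda'<\Lambda$. In any network of gates, the first claim of that lemma puts all wire signals in $[0,1]$. Hence every equilibrium lies in $\mathcal U$.

*Approximation.* There are three types of gate, each a fixed finite network. Round their data to rationals within $\varepsilon$. In an $\varepsilon$-equilibrium, the two truncation links force every wire signal into $[-O(\varepsilon),1+O(\varepsilon)]$, where the constants now may depend on $\zeta$.

The variables of one gate range over a bounded set, and its equilibrium conditions are closed in the variables and the data. As $\varepsilon\to0$, every limit of approximate states of a gate is thus an exact state with inputs in $[0,1]$. So there is an $\varepsilon>0$, independent of the circuit, for which all signals lie in $[-0.1,1.1]$, all route factors are below $\Lambda$, and

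$$z_1+z_2\le\vartheta-0.1\ \Longrightarrow\ z\ge0.9,\qquad z_1+z_2\ge\vartheta+0.1\ \Longrightarrow\ z\le0.1.$$

*Circuits.* Read a signal as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\bot$ otherwise. An unused input is a captive route of demand $1$, and an unused output ends immediately.

A gate with $\vartheta=\frac12$ implements NOR, or negation if it has one input. Trees of double negations copy the values $0$ and $1$ as often as needed.

For PURIFY, feed the two output wires of one gate to single-input gates with $\vartheta=\frac14$ and $\vartheta=\frac34$, and negate both results. Inputs $0$ and $1$ are reproduced. Every signal lies outside at least one of the intervals $(0.15,0.35)$ and $(0.65,0.85)$, so at least one output is $0$ or $1$. Thus every $\varepsilon$-equilibrium solves the Pure-Circuit instance. The network has size linear in that instance.

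*Paths.* Contract each road to a point. Order the bottlenecks as follows: the chains without their roads $0$, from road $n$ downwards; the collectors; the truncation links; the addition links; and finally all roads $0$. Every connection respects this order, so for $h=1$ the network is acyclic.

Two different paths between bottlenecks could have common ends only by starting at a road $n$ and finishing at a road $0$. No route does this, because $n\ge2$. Inside a road, the simple path between two links is unique. Hence the listed routes are all the simple paths of their pairs.

*Multiplicity.* Join two unrounded negation gates in a loop. By Proposition 2.1, each gate has an equilibrium for each fixed input. These equilibria can be joined with signals $(0,1)$ or with signals $(1,0)$. A disjoint union of $q$ such loops has at least $2^q$ equilibria. ∎

In case (c), Proposition 2.1 shows that the demand divided by $\Lambda$ is feasible for the SD model. Since $\Lambda>1$ is arbitrary, hardness occurs at arbitrarily small overload.

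Theorem 3.4 does not exclude further equilibria outside $\mathcal U$. The lower bounds leave open the case $H=2$ and the exact threshold for finite $H$. Spillback is not part of the model.
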